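# Oracle-Efficient Contextual Bandits That Compete with Every Policy Sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a parameter-free, oracle-efficient contextual bandit algorithm whose regret does not depend on how the rewards change. With high probability, simultaneously for all $P$, its regret against every sequence of policies with $P$ constant pieces is
$$\widetilde{\mathcal O}\Big(\sqrt{K(\ln|\Pi|)(P+\Delta_{\mathcal X})T}\Big).$$
Here $T$ is the horizon, $K$ is the number of actions, $\Pi$ is the policy class, and $\Delta_{\mathcal X}$ is the total variation of the context marginals alone.

This implies the dynamic regret bound of Chen, Lee, Luo and Wei (2019), and it can be of order $\sqrt T$ when their bound is linear. We also show that the term in $\Delta_{\mathcal X}$ is unavoidable for algorithms that query an ERM oracle on observed contexts. The main new tool is a cascade of learners, each of which may pass a context on to the next.

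## 1 Introduction

In a changing environment, a contextual bandit algorithm should be compared with a sequence of policies rather than with a single one. Chen et al. (2019) showed that this can be done with an ERM oracle and without knowing the amount of change. Suppose the joint law of contexts and rewards has $S$ stationary pieces and total variation $\Delta$, and write $D=K\ln|\Pi|$. Their dynamic regret is
$$\widetilde{\mathcal O}\Big(\min\big\{\sqrt{DST},\ \sqrt{DT}+(D\Delta)^{1/3}T^{2/3}\big\}\Big).\tag{1}$$

This bound charges for every change of distribution, including harmless ones. Suppose the contexts are i.i.d. and one policy is always optimal, but the mean rewards move by a constant in each round. Then (1) is linear in $T$.

We show that changes in the rewards need not be charged at all. Our algorithm, Ada-Cascade, works in the same model and uses the same oracle.

**Main Result.** *With high probability, Ada-Cascade has regret $\widetilde{\mathcal O}(\sqrt{D(P+\Delta_{\mathcal X})T})$ against every policy sequence with $P$ pieces, for all $P$ at once. It is oracle-efficient and is told neither $P$ nor $\Delta_{\mathcal X}$.*

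This contains (1), as Corollary 2 shows. It also goes beyond the strongest later results we know of, which concern two special cases.

- **No contexts.** Zhang (2026) obtains expected regret $\widetilde{\mathcal O}(\sqrt{KPT})$ for all $P$ in multi-armed bandits. Our bound covers arbitrary finite policy classes, uses only an oracle, and holds with high probability.
- **One policy and i.i.d. contexts.** With adversarial rewards, Banihashem and Hajiaghayi (2026) obtain expected static regret $\widetilde{\mathcal O}(\sqrt{DT})$, given a sampler for the context distribution. Without a sampler, the best rate was $T^{2/3}$ (Buzaglo and Hazan, 2026). We obtain $\widetilde{\mathcal O}(\sqrt{DT})$ without one.

Our logarithmic factors and our polynomial running time are larger than those of Chen et al. We have not optimized either.

The result rests on two new components.

1. **A base learner for drifting contexts.** It has square-root regret under adaptive rewards whenever the context distributions are dominated by a constant multiple of one unknown measure. It is a cascade of stages. A stage acts only if it can certify that a loss would lower its potential, and otherwise passes the context on. A counting argument shows that every stage acts on a sizeable fraction of the contexts it receives, unless it receives few.

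2. **A black-box reduction from static to switching regret.** It extends Zhang's credit mechanism to arbitrary base learners and to high-probability bounds.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 describes the algorithm. Section 5 gives the theorems and the main arguments, and the appendices contain the remaining proofs.

## 2 Related Work

**Adapting to non-stationarity.** Luo et al. (2018) obtained oracle-efficient dynamic regret bounds that are optimal when $S$ or $\Delta$ is known. Chen et al. (2019) removed this requirement, and Wei and Luo (2021) recovered (1) from a general reduction. Bounds that count only changes of the best arm, or only significant ones, are known for multi-armed bandits (Abbasi-Yadkori et al., 2023; Suk and Kpotufe, 2022) and for nonparametric contextual bandits (Suk and Kpotufe, 2023).

**Switching regret.** For known $P$, the rate $\widetilde{\mathcal O}(\sqrt{KPT})$ is due to Auer et al. (2002). It cannot be attained for all $P$ against an adaptive adversary (Marinov and Zimmert, 2021). Following partial progress by Qian and Wei (2026), Zhang (2026) attained it against an oblivious one.

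Our outer loop follows Zhang's design. A slow learner is challenged on dyadic intervals, and its rate doubles once the challengers have earned enough credit. Zhang's learners are specific mirror descent updates over arms, whereas ours are black boxes.

**Oracle-efficient learning with adversarial rewards.** Fully adversarial problems are intractable with an oracle (Hazan and Koren, 2016). For i.i.d. contexts with a sampler, the work of Rakhlin and Sridharan (2016) and Syrgkanis et al. (2016) led to the optimal rate of Banihashem and Hajiaghayi (2026).

Our potential (2) is adapted from this last paper. The idea of minimizing an expected perturbed maximum over noise scales with a logarithmic penalty is theirs. So is the use of the optimality condition together with a $\ln|\Pi|$ information bound. Their noise sits on fresh auxiliary samples. Ours is heavy-tailed and sits on the contexts that a stage has passed.

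Under full information, unknown context distributions are handled by Buzaglo and Hazan (2026) in the i.i.d. case and by Voitovych et al. (2026) in the smoothed case.

**Other borrowed tools.** We use fixed share (Herbster and Warmuth, 1998), implicit exploration (Neu, 2015), and inverse-probability bonuses (Auer et al., 2002; Luo et al., 2022). Keeping one copy of a learner for each dyadic feedback probability is due to Jin et al. (2023). Our counting argument combines a sample-compression union bound with the classical first-moment bound for longest increasing subsequences.

## 3 Preliminaries

Let $\Pi$ be a class of $N\ge2$ policies $\pi:\mathcal X\to[K]$, where $K\ge2$. Before play, the environment fixes distributions $\mathcal D_1,\dots,\mathcal D_T$ on $\mathcal X\times[0,1]^K$. The pairs $(x_t,r_t)\sim\mathcal D_t$ are independent. In round $t$ the learner sees $x_t$, chooses $a_t$, and observes only $r_t(a_t)$.

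We take $T\ge2$ to be a power of two. Otherwise we append rounds with zero rewards and an unchanged context marginal.

Let $\mathcal D_t^{\mathcal X}$ be the context marginal, and let $\|\cdot\|$ be the total variation norm, that is, the $L^1$ norm of densities. Define
$$\Delta_{\mathcal X}=\sum_{t=2}^T\|\mathcal D^{\mathcal X}_t-\mathcal D^{\mathcal X}_{t-1}\|,\qquad \Delta=\sum_{t=2}^T\|\mathcal D_t-\mathcal D_{t-1}\|,\qquad S=1+\sum_{t=2}^T\mathbf 1\{\mathcal D_t\ne\mathcal D_{t-1}\}.$$
Then $\Delta_{\mathcal X}\le\Delta\le2S$.

A policy sequence has $P(\pi_{1:T})=1+\sum_{t\ge2}\mathbf 1\{\pi_t\neq\pi_{t-1}\}$ pieces. Let $\mathcal R_t(\pi)=\mathbb E\,r_t(\pi(x_t))$, and let $\pi_t^*$ maximize $\mathcal R_t$, with ties broken in a fixed order. Dynamic regret is the regret against $\pi^*_{1:T}$.

An *ERM oracle* receives a list of pairs $(x,r)\in\mathcal X\times\mathbb R^K$ and returns a policy maximizing $\sum r(\pi(x))$. An algorithm is *oracle-efficient* if it uses $\mathrm{poly}(T,K,\ln N,\ln(1/\delta))$ oracle calls and arithmetic operations, where $\delta$ is the confidence level.

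**Smooth adversaries.** The base learner is analyzed in a more general game. At each step, a *$\kappa$-smooth adversary* chooses the law of $(x,r)$ as a function of the whole past. The only constraint is that the context marginal is at most $\kappa\mu$, for one fixed probability measure $\mu$. The learner knows $\kappa$ but has no access to $\mu$.

**More notation.** A dyadic interval is a subset of $[T]$ of the form $\{i2^k+1,\dots,(i+1)2^k\}$. Put $H=\log_2T+2$. Every interval is a disjoint union of at most $2H$ dyadic intervals. We write $\mathbf 1_{x,a}$ for the function $\pi\mapsto\mathbf 1\{\pi(x)=a\}$, and $Z+x$ for the list $Z$ with $x$ appended. The notation $\widetilde{\mathcal O}$ hides powers of $\ln(KT/\delta)$, but never of $\ln N$.

## 4 Algorithm

The algorithm has three layers, which we describe from the inside out.

### 4.1 The base learner

Fix $\theta\in(0,1/2]$. Set $\gamma=\theta/(12K)$ and $\mathcal V=\{\gamma,2\gamma,\dots\}\cap(0,1]$.

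Let $\zeta_{i,a}$ be independent variables with $\Pr[\zeta_{i,a}>z]=z^{-2}$ for $z\ge1$. Put $\xi_{i,a}=2-\zeta_{i,a}$, so that $\mathbb E\xi_{i,a}=0$ and $\xi_{i,a}\le1$. For a list of contexts $Z=(z_1,\dots,z_k)$ and a score $y:\Pi\to\mathbb R$, define
$$\Phi_Z(y)=\min_{\sigma\in[\gamma,1/\gamma]^{k\times K}}\left\{\mathbb E\max_{\pi\in\Pi}\Big[y(\pi)+\sum_{i=1}^k\sigma_{i,\pi(z_i)}\xi_{i,\pi(z_i)}\Big]+\gamma\sum_{i,a}\ln\frac1{\gamma\sigma_{i,a}}\right\}.\tag{2}$$
This value does not depend on the order of $Z$.

> **Stage$(\theta)$.** Start with $Z$ empty and $y=0$. When offered a context $x$:
>
> 1. For each $a\in[K]$ and $v\in\mathcal V$, estimate $\Phi_{Z+x}(y)-\Phi_{Z+x}(y-\mathbf 1_{x,a}/v)$ to within $\gamma/2$.
> 2. Let $v_a$ be the largest $v$ whose estimate is at least $1-\gamma/2$, or $0$ if there is none. Put $w_a=(v_a-\gamma)_+$.
> 3. If $\sum_aw_a<1-\theta$, append $x$ to $Z$ and **pass**.
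> 4. Otherwise play $a$ with probability proportional to $w_a$ and observe $r(a)$. With probability $(1-\theta)(1-r(a))$, **update** $y\leftarrow y-\mathbf 1_{x,a}/v_a$.

The number $1/v_a$ is the penalty on action $a$ that lowers the potential by about one. A stage acts when these penalties can serve as importance weights for some action distribution.

> **Cascade$(\kappa,\delta)$.** Set $L=\lceil12\ln(2\kappa KT/\delta)\rceil$. Play fresh runs of lengths $n=1,2,4,\dots$. In a run of length $n$:
>
> 1. Put $R=360\sqrt{\kappa KnL\ln N}$ and $c_j=n\big(\frac L{L+1}\big)^j$. Let $J\ge 0$ be the first index with $c_J<2R$.
> 2. Create Stage$(R/c_j)$ for $j=0,\dots,J-1$. Each estimate is computed with failure probability at most $e^{-L}$.
> 3. Offer each context to stages $0,1,\dots$ in turn until one acts. If all pass, play action $1$.

These choices ensure that, for every stage,
$$L\ge12,\qquad J\le L^2,\qquad \gamma\ge\frac1{KT},\qquad \ln\frac1\gamma\le \frac L2,\qquad \frac{\kappa nK}{\gamma}\le e^L.\tag{3}$$

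### 4.2 The tracker

A tracker has an *accuracy* $\epsilon\in[1/T,1/(4H)]$, which is a power of two. It chooses among $H$ options: the scales $0,\dots,\log_2T$, and an option $\mathrm{ref}$ that repeats a supplied reference action.

> **Track$(\epsilon)$.** Keep a distribution $u$ on the options, initially uniform. Keep a copy $\mathcal A_{I,\rho}$ of the base learner for every dyadic interval $I$ and every power of two $\rho\in[\epsilon,1]$.
>
> *To propose an action in round $t$:*
>
> 1. Put $\bar u_k=(1-H\epsilon)u_k+\epsilon$. Let $\rho_{t,k}$ be $\bar u_k$ rounded down to a power of two.
> 2. Draw $k_t\sim\bar u$. If $k_t=\mathrm{ref}$, return the reference action. Otherwise return the action of $\mathcal A_{I,\rho_{t,k_t}}$ on $x_t$, where $I\ni t$ has length $2^{k_t}$.
>
> *To commit, after the proposal has been played:*
>
> 3. Draw $\chi_t\sim\mathrm{Bernoulli}(\rho_{t,k_t}/\bar u_{k_t})$. If $\chi_t=1$, give the reward to the copy that was consulted, if any.
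> 4. For each option put $g_{t,k}=\big(r_t(a_t)\chi_t\mathbf 1\{k_t=k\}+\epsilon\big)/\rho_{t,k}$.
> 5. Let $u'$ be the distribution with $u'_k\propto u_ke^{\epsilon g_{t,k}/2}$. Set $u_k\leftarrow(1-\frac1T)u'_k+\frac1{HT}$.

A copy that is consulted but receives no reward is restored to its previous state. The *steps* of a copy are therefore the rounds in which it receives a reward. A tracker is *active* in the rounds in which it commits.

### 4.3 The full algorithm

The base learner is Cascade$(2,\delta/(32T^4))$. With its value of $L$, set
$$C=2\cdot2500^2KL^7\ln N,\qquad \iota=\lceil10\ln(4T^2/\delta)\rceil .$$
Note that $C\ge\iota\ge\max\{H,\ln(HT)\}$.

> **Ada-Cascade.** Let $\epsilon$ be the smallest power of two that is at least $\sqrt{C/T}$. If $\epsilon>1/(4H)$, play arbitrarily. Otherwise start an epoch.
>
> *At the start of an epoch:*
>
> 1. Set the credit $\widehat\Gamma$ to $0$. Create a fresh Track$(\epsilon)$, called the *incumbent*, whose reference action is always $1$.
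> 2. For each $j$ with $\epsilon<2^{-j}\le1/(4H)$, create a fresh Track$(2^{-j})$, called *auditor $j$*, and put $p_j=2^j\epsilon$. Mark each dyadic interval of length at most $p_jT$ for auditor $j$, independently with probability $p_j$.
>
> *In each round $t$:*
>
> 3. Obtain the incumbent's proposal $\bar a_t$. Draw a slot $j_t$ uniformly from $\{0,\dots,H-1\}$.
> 4. If $j_t=0$, play $\bar a_t$ and let the incumbent commit.
> 5. If auditor $j_t$ exists and $t$ lies in one of its marked intervals, obtain its proposal with reference action $\bar a_t$. Play it and let the auditor commit.
> 6. In all other cases play $\bar a_t$, and let no tracker commit.
> 7. Add $r_t(a_t)(1-H\mathbf 1\{j_t=0\})$ to $\widehat\Gamma$. If $\widehat\Gamma\ge210\iota^3\epsilon T$, double $\epsilon$ and start a new epoch.

The credit estimates how much the algorithm has gained over the incumbent. Since $\widehat\Gamma\le T$, a restart never takes $\epsilon$ above $1/(4H)$. There are at most $H$ epochs.

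**Oracle-efficiency.** Each round consults at most two copies of Cascade. Each consultation requires at most $L^2K^2T$ estimates, and Lemma 11 computes each estimate with polynomially many oracle calls. All queries involve only contexts that have already been observed.

## 5 Main Theorem and Proof Outline

**Theorem 1 (Main Theorem).** *Ada-Cascade is oracle-efficient. With probability at least $1-\delta$, simultaneously for all $\pi_1,\dots,\pi_T\in\Pi$,*
$$\sum_{t=1}^T\big(r_t(\pi_t(x_t))-r_t(a_t)\big)\le\widetilde{\mathcal O}\Big(\sqrt{K(\ln|\Pi|)\big(P(\pi_{1:T})+\Delta_{\mathcal X}\big)T}\Big).$$

**Corollary 2.** *Let $P^*=P(\pi^*_{1:T})$ and $V=\sum_{t\ge2}\max_\pi|\mathcal R_t(\pi)-\mathcal R_{t-1}(\pi)|$. With probability at least $1-2\delta$, the dynamic regret is at most*
$$\widetilde{\mathcal O}\Big(\sqrt{D\Delta_{\mathcal X}T}+\min\big\{\sqrt{DP^*T},\ \sqrt{DT}+(DV)^{1/3}T^{2/3}\big\}\Big).$$
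*In particular, it satisfies (1).*

The dependence on $P$ and $T$ is optimal already for multi-armed bandits. The next result shows that the term $\sqrt{D\Delta_{\mathcal X}T}$ is also needed, up to logarithms, even when $P^*=1$.

**Theorem 3.** *Let $T=Mdn$ for positive integers $M,d,n$ with $n\ge K$. Consider any algorithm that accesses $\Pi$ only through ERM queries on contexts observed so far. It may know $|\Pi|$ and may evaluate returned policies anywhere. There are a class with $|\Pi|\le(MK)^d$, an ERM oracle, and an environment with $\Delta_{\mathcal X}=2(M-1)$ such that one policy is optimal in every round and the expected regret against it is $\Omega(\sqrt{KdMT})$.*

**Proof roadmap.** Section 5.1 bounds the static regret of Cascade. Section 5.2 bounds the regret of one epoch, treating the base learner as a black box. Section 5.3 combines the two. Corollary 2 and Theorem 3 are proved in Appendix D.

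### 5.1 A main lemma and the regret of the base learner

**Theorem 4.** *Against any $\kappa$-smooth adversary, Cascade$(\kappa,\delta)$ guarantees with probability at least $1-\delta$ that, for all $n\le T$ and $\pi\in\Pi$,*
$$\sum_{t=1}^n\big(r_t(\pi(x_t))-r_t(a_t)\big)\le2500\sqrt{\kappa KL^7n\ln N}.$$

The regret of a stage on the steps where it acts follows from a potential argument. The difficulty is to show that it does not pass too often.

Fix a list $Z$ and a score $y$. Let $v^\circ_{i,a}$ be the largest $v\in\mathcal V$ with $\Phi_Z(y)-\Phi_Z(y-\mathbf 1_{z_i,a}/v)\ge1$, or $0$ if there is none. Call position $i$ *unstable for $(Z,y)$* if
$$\sum_a(v^\circ_{i,a}-\gamma)_+<1-\theta .$$
When the estimates are accurate, the values $v_a$ computed by a stage are at least these exact values. So a stage passes $x$ only if the last position of $Z+x$ is unstable.

**Lemma 5.** *For every $Z$ and $y$, at most $b=576KL(\ln N)/\theta^2$ positions are unstable.*

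This is a deterministic statement, proved in Appendix B. It does not prevent the newest position from being unstable every time. Smoothness does.

**Lemma 6 (Main Lemma).** *Consider Stage$(\theta)$ in a run of length $n$ against a $\kappa$-smooth adversary. Outside an event of probability $2T^2e^{-L}$, if the stage's estimates are accurate, then at all times*
$$\#\text{passes}\le\max\{R/(2\theta),\ L\cdot\#\text{updates}\}.$$
*This holds however the steps offered to the stage are selected.*

*Proof.* A *pattern of size $(k,l)$* consists of steps $t_1<\dots<t_k$, a set $U$ of $l$ other steps, and a label $(a_s,v_s)\in[K]\times\mathcal V$ for each $s\in U$. The contexts *realize* the pattern if, for every $i\le k$, the last position of $(x_{t_1},\dots,x_{t_i})$ is unstable for the score
$$y_i=-\sum_{s\in U,\ s<t_i}\mathbf 1_{x_s,a_s}/v_s .$$
A stage with accurate estimates that has made $k$ passes and $l$ updates exhibits a realized pattern of size $(k,l)$.

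Fix a pattern. Whether it is realized depends on only $k+l$ contexts. By successive conditioning, their joint law is at most $\kappa^{k+l}\mu^{\otimes(k+l)}$.

Work under the product measure and condition on the contexts indexed by $U$. This fixes $y_1,\dots,y_k$, and the other $k$ contexts are exchangeable.

Among the $k!$ orderings of any $k$ labelled points, at most $b^k$ realize the pattern. Indeed, Lemma 5 leaves at most $b$ choices for the last point. After that point is removed, it leaves at most $b$ choices for the previous one, and so on. The pattern is therefore realized with probability at most $\kappa^{k+l}b^k/k!$.

There are at most $\binom nk(nK/\gamma)^l$ patterns of size $(k,l)$. So one of them is realized with probability at most
$$\Big(\frac{e^2\kappa nb}{k^2}\Big)^k\Big(\frac{\kappa nK}\gamma\Big)^l.$$

Suppose $k\ge R/(2\theta)$ and $k\ge Ll$. Since $\kappa nb=(R/(15\theta))^2$ and $(2/15)^2<e^{-4}$, the first factor is at most $e^{-2k}$. By (3), the second is at most $e^{k}$. Moreover $k^2\ge R^2\ge nL\ge kL$, so $e^{-k}\le e^{-L}$. A union bound over at most $2T^2$ pairs $(k,l)$ completes the proof. ∎

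It follows that stage $j$ is offered at most $c_j$ contexts. Its tolerance is $R/c_j$, so it costs only $\mathcal O(LR)$ in total. Appendix B gives the details and completes the proof of Theorem 4.

### 5.2 Regret for an epoch

In this subsection, fix the whole data sequence $(x_t,r_t)_{t\le T}$. Fix also a partition of $[T]$ into $P$ intervals, called *pieces*, and a comparator $\pi_{1:T}$ that is constant on each piece. Write
$$f_t=r_t(\pi_t(x_t)),\qquad \bar r_t=r_t(\bar a_t).$$

A dyadic interval is *admissible* if it lies inside a piece. Let **Base** be the event that every copy $\mathcal A_{I,\rho}$ with $I$ admissible has regret at most $\sqrt{Cn}$, against every policy, after each number $n$ of its steps. We use nothing else about the base learner.

Let $\epsilon^*$ be the smallest power of two that is at least $\sqrt{CP/T}$. If $\epsilon^*>1/(4H)$, the regret is at most $T\le8H\sqrt{CPT}$. We therefore assume $\epsilon^*\le1/(4H)$.

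Let **Conc** be the event that all applications of Lemma 9 (Freedman's inequality) in this subsection and in Appendix C succeed, each with parameter $\iota$. Appendix C shows that it fails with probability at most $\delta/(2T)$. It also proves the following.

**Lemma 7.** *Assume Base and Conc, and consider a tracker of accuracy $\epsilon'$. Split an interval $W$ of its epoch into $M$ subintervals. On each, let $\phi_t$ be either the reward of the reference action or, if the subinterval is admissible, $f_t$. If $A$ is the set of the tracker's active rounds in $W$, then*
$$\sum_{t\in A}(\phi_t-r_t(a_t))\le11H\big(\epsilon'|A|+MC/\epsilon'\big).$$

**Lemma 8.** *Assume Base and Conc. Let $E$ be an epoch with accuracy $\epsilon$, and put $\mathrm{Reg}(E)=\sum_{t\in E}(f_t-r_t(a_t))$.*

*(a) If $\epsilon\ge\epsilon^*$, then $\mathrm{Reg}(E)\le83\iota^3\epsilon T$. If moreover $E$ ends with a restart, then $\mathrm{Reg}(E)\le-169\iota^3\epsilon T$.*

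*(b) If $\epsilon<\epsilon^*$, then $\mathrm{Reg}(E)\le\mathcal O(\iota^4\epsilon^*T)$.*

*Proof.* Define
$$G(W)=\sum_{t\in W}(f_t-\bar r_t),\qquad\Gamma=\sum_{t\in E}(r_t(a_t)-\bar r_t).$$
Then $\mathrm{Reg}(E)=G(E)-\Gamma$. We repeatedly use $\iota/\epsilon\le C/\epsilon\le\epsilon T$.

*Slots.* The slot $j_t$ is independent of the past and of $\bar a_t$. Let slot $j$ belong to a tracker of accuracy $\epsilon'$. For $\phi\in\{f,\bar r\}$ and every interval $W\subseteq E$, Lemma 9 with $\lambda=\epsilon'$ gives
$$\Big|H\sum_{t\in W:\,j_t=j}\phi_t-\sum_{t\in W}\phi_t\Big|\le\epsilon'|W|+H\iota/\epsilon'.\tag{4}$$
Taking $j=0$ and $\phi=\bar r$ shows that the final credit of the epoch satisfies
$$|\widehat\Gamma-\Gamma|\le2H\epsilon T.\tag{5}$$
Suppose the interval $W\subseteq E$ is a disjoint union of $M$ admissible intervals. Lemma 7 for the incumbent, together with (4), gives
$$G(W)\le13H^2(\epsilon T+MC/\epsilon).\tag{6}$$

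*Auditors cost little.* For auditor $j$, consider the variables $\mathbf 1\{I\text{ marked}\}|I|/(p_jT)$. They lie in $[0,1]$, and their means sum to at most $H$. By Lemma 9 with $\lambda=1$, the auditor is active in at most $3\iota p_jT$ rounds.

Apply Lemma 7 with the reference action throughout. The auditor's active rounds then contribute at least $-44\iota^2\epsilon T$ to $\Gamma$. Rounds with no active auditor contribute zero, so
$$\Gamma\ge-44\iota^3\epsilon T.\tag{7}$$

*Part (a).* The epoch splits into at most $2HP$ admissible intervals, and $PC\le\epsilon^2T$. So (6) gives $G(E)\le39\iota^3\epsilon T$, and the first claim follows from (7). At a restart, (5) gives $\Gamma\ge208\iota^3\epsilon T$, which proves the second.

*Part (b).* Let $j^*$ be the auditor of accuracy $\epsilon^*$. Its marking probability is $p=\epsilon/\epsilon^*\ge1/(2\sqrt P)$.

Cut $E$ at the ends of the pieces and at the multiples of $pT$. Decompose each of the resulting at most $3P$ intervals into dyadic ones by a fixed rule. This gives a partition $\mathcal I$ of $E$ into at most $6HP$ admissible intervals, all short enough to be marked. It depends only on the endpoints of $E$.

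Put $B=26H^2\epsilon T$ and
$$X_I=\min\Big\{B,\ \big(G(I)-2\epsilon^*|I|-24H^2C/\epsilon^*\big)_+\Big\}.$$
By (6), $G(I)\le B$ for each $I\in\mathcal I$. Since $PC/\epsilon^*\le\epsilon^*T$, we obtain
$$G(E)\le\sum_{I\in\mathcal I}X_I+\mathcal O(\iota^3\epsilon^*T).\tag{8}$$

Let $\mathcal M$ consist of the intervals of $\mathcal I$ that are marked for $j^*$ and have $X_I>0$. We claim that
$$\sum_{I\in\mathcal M}X_I\ge\frac p2\sum_{I\in\mathcal I}X_I-2\iota B.\tag{9}$$
Condition on the history before the epoch. Draw this epoch's slots and the incumbent's random choices in advance for all remaining rounds, and condition on them too. The incumbent learns only in slot $0$. So its proposals, continued to time $T$ as if there were no restart, are now determined, while the marks are still independent.

For each possible last round of $E$, the partition $\mathcal I$ and the numbers $X_I\in[0,B]$ are thus fixed. Lemma 9 with $\lambda=1/2$, applied once for each possible last round, gives (9).

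Now apply Lemma 7 to auditor $j^*$, with $\phi=f$ on the intervals of $\mathcal M$ and $\phi=\bar r$ elsewhere. This uses at most $2|\mathcal M|+1$ subintervals. The auditor's contribution to $\Gamma$ is therefore at least
$$\sum_{I\in\mathcal M}\Big(\sum_{t\in I:\,j_t=j^*}(f_t-\bar r_t)-\frac{22HC}{\epsilon^*}\Big)-44\iota^2\epsilon T.$$
By (4), the term indexed by $I$ is at least $X_I/H$. Adding the other auditors gives
$$\Gamma\ge\frac1H\sum_{I\in\mathcal M}X_I-44\iota^3\epsilon T.$$

On the other hand, the credit rises by at most one per round. The restart rule and (5) then give $\Gamma\le\mathcal O(\iota^3\epsilon T)$. Hence $\sum_{\mathcal M}X_I\le\mathcal O(\iota^4\epsilon T)$, and (9) yields $\sum_{\mathcal I}X_I\le\mathcal O(\iota^4\epsilon^*T)$. Combining this with (7) and (8) proves (b). ∎

### 5.3 Combining epochs and removing the conditioning

**Summing over epochs.** The epochs with $\epsilon<\epsilon^*$ contribute $\mathcal O(\iota^5\epsilon^*T)$.

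If exactly one epoch has $\epsilon\ge\epsilon^*$, its accuracy is $\epsilon^*$ and it contributes at most $83\iota^3\epsilon^*T$. If several do, all but the last have negative regret. The second to last pays for the last, because $169\ge2\cdot83$.

So, for fixed data and a fixed comparator,
$$\text{Base and Conc}\quad\Longrightarrow\quad\sum_{t=1}^T(f_t-r_t(a_t))\le\mathcal O\big(\iota^5\sqrt{CPT}\big).\tag{10}$$

**Proof of Theorem 1.** By Lemma 10, $[T]$ has a deterministic partition into at most $1+\Delta_{\mathcal X}$ *segments*. On each segment, all context marginals are at most $2\mu$ for some probability measure $\mu$.

Consider a copy $\mathcal A_{I,\rho}$ with $I$ inside a segment. Whether round $t$ is one of its steps is decided by the past, the marks, and the draws $j_t,k_t,\chi_t$. Given the past and the marks, these draws are independent of $(x_t,r_t)$ and of the copy's own randomness in round $t$. We may therefore reveal them first.

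The copy thus faces a $2$-smooth adversary, which picks the next time $t\in I$ and then samples from $\mathcal D_t$. After the copy's last step, let this adversary continue with contexts from $\mu$ and zero rewards.

There are at most $2TH^3\le16T^4$ copies. By Theorem 4, with probability at least $1-\delta/2$, every copy whose interval lies inside a segment has regret at most $\sqrt{Cn}$ after each number $n$ of steps.

Given the data, choose for each $P\in[T]$ a best comparator with at most $P$ pieces. Refine its pieces by the segments. This leaves at most $P+\Delta_{\mathcal X}$ pieces, and the event of the previous paragraph implies Base for this partition.

For every data sequence, the $T$ corresponding events Conc all hold with conditional probability at least $1-\delta/2$. The theorem follows from (10). ∎

**Remark.** Implication (10) holds for any base learner and any $C\ge\iota$. Exp4.P has regret $\mathcal O(\sqrt{Kn\ln(N/\delta)})$ with probability $1-\delta$ against arbitrary adaptive adversaries (Beygelzimer et al., 2011). Using it as the base learner, with doubling and a union bound over $n$, removes $\Delta_{\mathcal X}$ from Theorem 1 at the price of running time linear in $N$.

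## Appendix A. Useful Lemmas

**Lemma 9 (a form of Freedman's inequality).** *Let $X_t\in[0,1]$ be adapted, with conditional means $\nu_t$. Fix $\lambda\in(0,1]$ and a parameter $z>0$. With probability at least $1-2e^{-z}$, for all $n$,*
$$\Big|\sum_{t\le n}(X_t-\nu_t)\Big|\le\lambda\sum_{t\le n}\nu_t+z/\lambda.$$

*Proof.* We have $e^s\le1+s+s^2$ for $s\le1$. So the conditional mean of $e^{\pm\lambda X_t}$ is at most $\exp(\pm\lambda\nu_t+\lambda^2\nu_t)$. Apply Ville's maximal inequality to the two resulting supermartingales. ∎

**Lemma 10.** *The horizon splits into at most $1+\Delta_{\mathcal X}$ intervals, on each of which all context marginals are at most $2\mu$ for some probability measure $\mu$.*

*Proof.* Greedily take maximal intervals $[s,e]$ with $\sum_{t=s+1}^e\|\mathcal D^{\mathcal X}_t-\mathcal D^{\mathcal X}_{t-1}\|\le1$. For every interval but the last, this sum exceeds one when extended to $t=e+1$. The extended sums use disjoint terms, which bounds the number of intervals.

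On $[s,e]$, the measure $\mathcal D_s^{\mathcal X}+\sum_{t=s+1}^e|\mathcal D^{\mathcal X}_t-\mathcal D^{\mathcal X}_{t-1}|$ dominates every marginal and has mass at most two. Let $\mu$ be its normalization. ∎

**Lemma 11.** *Suppose $|Z|\le T$ and $y$ is given as a linear combination of at most $T$ functions $\mathbf 1_{x,a}$. For $\alpha\in(0,1)$, the value $\Phi_Z(y)$ can be estimated to within $\alpha$, with failure probability $\delta'$, using $\mathrm{poly}(T,K,1/\gamma,1/\alpha,\ln(1/\delta'))$ operations and oracle calls.*

*Proof.* Replace each $\zeta_{i,a}$ by $\min\{\zeta_{i,a},Q\}$, where $Q=3TK/(\gamma\alpha)$. Since $\mathbb E(\zeta_{i,a}-Q)_+=1/Q$, the objective in (2) changes by at most $\alpha/3$ at every $\sigma$.

For each truncated noise vector, the perturbed maximum plus the penalty is convex in $\sigma$. It is $(Q+1)$-Lipschitz in each coordinate, and one oracle call gives its value and a subgradient. For fixed $\sigma$, its range over noise vectors has length at most $2TQ/\gamma$.

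Apply Hoeffding's inequality with a union bound over a fine grid of the box. The logarithm of the grid's size is polynomial. So an average over polynomially many noise vectors is uniformly within $\alpha/3$ of its mean, with probability at least $1-\delta'$. The projected subgradient method minimizes this average to within $\alpha/3$ in polynomially many iterations. ∎

## Appendix B. Omitted Details in Section 5.1

### B.1 Proof of Lemma 5

Fix a minimizer $\sigma$ in (2). Let $\hat\pi$ maximize the perturbed score, with ties broken in a fixed order. Define
$$q_{i,a}=\Pr[\hat\pi(z_i)=a],\qquad m_{i,a}=\mathbb E\big[\xi_{i,a}\mathbf 1\{\hat\pi(z_i)=a\}\big],\qquad\beta_{i,a}=\frac{m_{i,a}^2}{\gamma q_{i,a}},$$
with $\beta_{i,a}=0$ if $q_{i,a}=0$.

**Step 1: one coordinate.** We show that
$$(v^\circ_{i,a}-\gamma)_+\ge q_{i,a}-4\gamma-4\beta_{i,a}.\tag{11}$$
Drop the subscripts. The other noise coordinates determine a threshold $\tau\in[-\infty,\infty]$ such that, almost surely, $\hat\pi(z_i)=a$ exactly when $\zeta<\tau$. Integrating over $\zeta$ gives $m=\mathbb E\psi(\tau)\ge0$, where
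$$\psi(\tau)=2(\tau-1)/\tau^2\ \text{ for }1<\tau<\infty,\qquad\psi(\tau)=0\ \text{ otherwise}.$$

Let $v\in\mathcal V$ and $s=1/(v\sigma)$. Subtracting $\mathbf 1_{z_i,a}/v$ from $y$ never raises the perturbed maximum, and lowers it by $1/v$ whenever $\zeta<\tau-s$. The same scales remain feasible after the subtraction. So $d(v)=\Phi_Z(y)-\Phi_Z(y-\mathbf 1_{z_i,a}/v)$ satisfies
$$v\,d(v)\ge q-\Pr[\tau-s\le\zeta<\tau].$$

For $1<\tau<\infty$, put $h=\max\{1,\tau-s\}$. Since $\tau-h\le\tau-1$ and $\tau+h\le2h+s$,
$$\Pr[\tau-s\le\zeta<\tau\mid\tau]=\frac{(\tau-h)(\tau+h)}{h^2\tau^2}\le\frac{2h+s}{2h^2}\,\psi(\tau)\le\Big(1+\frac s2\Big)\psi(\tau).$$
For other values of $\tau$ this probability is zero. Hence $v\,d(v)\ge q-m-ms/2$.

By dominated convergence, the partial derivative of the objective in this scale is $m-\gamma/\sigma$. If $\sigma<1/\gamma$, optimality makes it nonnegative, so $s\le m/(\gamma v)$. If $\sigma=1/\gamma$, then $s\le1$. In both cases,
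$$v\,d(v)\ge q-\frac32m-\frac{m^2}{2\gamma v}.$$
Also $m=\sqrt{\gamma\beta q}\le(\gamma+\beta)/2$. So for $v\ge q/2$ we have $v\,d(v)\ge q-\gamma-2\beta$.

If $q<4\gamma+4\beta$, then (11) is trivial. Otherwise the interval $[q-2\gamma-2\beta,\ q-\gamma-2\beta]$ lies in $[q/2,1]$ and contains some $v\in\mathcal V$. This $v$ has $d(v)\ge1$, which proves (11).

**Step 2: all coordinates together.** Let $Q=2L/\gamma$ and $\lambda\ge1/Q$. We use $e^{-s}-1+s\le\min\{s^2/2,s\}$ for $s\ge0$, and split the expectation at $\zeta=Q$:
$$\ln\mathbb Ee^{\lambda\xi}\le\mathbb E\big[e^{-\lambda\zeta}-1+\lambda\zeta\big]\le\lambda^2\ln Q+\frac{2\lambda}Q\le\lambda^2(\ln Q+2)\le L\lambda^2.$$
The last step follows from (3).

Set $\lambda_{i,a}=m_{i,a}/(2Lq_{i,a})$ if $\beta_{i,a}\ge\gamma$, and $\lambda_{i,a}=0$ otherwise. In the first case $m_{i,a}/q_{i,a}\ge\gamma$, so $\lambda_{i,a}\ge1/Q$. By independence, for each fixed $\pi$ the sum
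$$Y(\pi)=\sum_i\big(\lambda_{i,\pi(z_i)}\xi_{i,\pi(z_i)}-L\lambda_{i,\pi(z_i)}^2\big)$$
satisfies $\mathbb Ee^{Y(\pi)}\le1$. Jensen's inequality then gives $\mathbb EY(\hat\pi)\le\ln\sum_\pi\mathbb Ee^{Y(\pi)}\le\ln N$. Expanding the left side,
$$\frac\gamma{4L}\sum_{i,a}\beta_{i,a}\mathbf 1\{\beta_{i,a}\ge\gamma\}\le\ln N.\tag{12}$$

Summing (11) over $a$ gives
$$\sum_a(v^\circ_{i,a}-\gamma)_+\ge1-8K\gamma-4\sum_a\beta_{i,a}\mathbf 1\{\beta_{i,a}\ge\gamma\}.$$
Since $\theta=12K\gamma$, the last sum exceeds $K\gamma$ at every unstable position. By (12), there are at most $4L(\ln N)/(K\gamma^2)=b$ such positions. ∎

### B.2 Proof of Theorem 4

Consider any prefix of a run of length $n$. Assume that all estimates are accurate and that Lemma 6 holds for every stage.

**Number of offers.** Let $o_j$ count the contexts that reach stage $j$, and let $o_J$ count those passed by all stages. We have $o_0\le c_0$. If $o_j\le c_j$, Lemma 6 gives
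$$o_{j+1}\le\max\{c_j/2,\ L(o_j-o_{j+1})\}.$$
In either case $o_{j+1}\le\frac L{L+1}c_j=c_{j+1}$. So $o_j\le c_j$ for all $j$, and in particular $o_J<2R$.

**The potential.** Fix a stage $j$, so that $\theta c_j=R$. For all $Z,x,y$,
$$\max_\pi y(\pi)\le\Phi_Z(y)\le\Phi_{Z+x}(y)\le\Phi_Z(y)+\gamma+K\gamma L.$$
The first two inequalities follow from Jensen's inequality and the nonnegativity of the penalty. For the third, set the new scales to $\gamma$ and use $\xi\le1$ and (3).

The quantity $\Phi_Z(y)$ starts at zero. A pass raises it by at most $\theta L$. An update from $y$ to $y'$ gives
$$\Phi_Z(y')\le\Phi_{Z+x}(y')\le\Phi_{Z+x}(y)-1+\gamma\le\Phi_Z(y)-1+\theta L.$$
After $l$ updates we therefore have, for every $\pi$,
$$l\le LR-y(\pi).\tag{13}$$

**Concentration.** Let $A$ be the set of steps where this stage acts, and put $\ell_t=1-r_t$. Lemma 9 with $\lambda=\theta$ and parameter $L$ gives $l\ge(1-\theta)^2\sum_A\ell_t(a_t)-L/\theta$. Since $\theta|A|\le R$ and $L/\theta\le Ln/R\le R$,
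$$\sum_{t\in A}\ell_t(a_t)\le l+3R.\tag{14}$$

Fix $\pi$, and let $Y_t$ be the decrease of $y(\pi)$ at step $t$. It is zero outside $A$. For $t\in A$, condition on the past, on $(x_t,r_t)$ and on the estimates, and put $a=\pi(x_t)$.

If $w_a=0$, then $Y_t=0$. Otherwise $Y_t=1/v_a$ with probability at most $w_a\ell_t(a)$, and $Y_t=0$ in all other cases. Since $e^{\gamma/v_a}-1\le\gamma/(v_a-\gamma)=\gamma/w_a$, the conditional mean of $e^{\gamma Y_t}$ is at most $e^{\gamma\ell_t(a)}$.

Apply Ville's inequality and a union bound over $\Pi$. With probability at least $1-e^{-L}$, for all policies and all prefixes,
$$-y(\pi)\le\sum_{t\in A}\ell_t(\pi(x_t))+\frac{L+\ln N}\gamma\le\sum_{t\in A}\ell_t(\pi(x_t))+R.\tag{15}$$
The last step uses $1/\gamma\le12Kn/R$ and $L+\ln N\le2L\ln N$.

**Summing up.** By (13)–(15), each stage has regret at most $(L+4)R$. The prefix therefore has regret at most $J(L+4)R+2R\le2L^3R$.

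The first $n$ steps of Cascade meet only runs of length at most $n$. The square roots of these lengths sum to at most $3.42\sqrt n$, which gives the stated bound.

Each stage makes at most $K^2T^2$ estimates, so its total failure probability is at most $3K^2T^2e^{-L}$. There are at most $TL^2$ stages over all runs. Since $L^2\le e^{L/2}$, the overall failure probability is at most $3K^2T^3e^{-L/2}\le\delta$. ∎

## Appendix C. Omitted Details in Section 5.2

### C.1 Proof of Lemma 7

Write $\epsilon$ for the tracker's accuracy, and put $\eta=\epsilon/2$ and $n=|A|$. All sums are over active rounds. Whether the tracker is active in a round, and what its reference action is, do not depend on its own random choices in that round. We reveal these two things first.

**Fixed share.** We have $\rho_{t,k}\ge\epsilon$, and so $\eta g_{t,k}\le1$. Each commit therefore increases $\ln u_k$ by at least
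$$\eta g_{t,k}-\eta\langle u_t,g_t\rangle-\eta^2\langle u_t,g_t^2\rangle-2/T.$$
Also $1/(HT)\le u_k\le1$ at all times.

Let $k(t)=\mathrm{ref}$ on the reference subintervals, and $k(t)=\log_2|I|$ on each other subinterval $I$. Telescoping on each subinterval gives
$$\sum_tg_{t,k(t)}\le\sum_t\big(\langle u_t,g_t\rangle+\eta\langle u_t,g_t^2\rangle\big)+3M\iota/\epsilon.\tag{16}$$

**The right side of (16).** Define
$$B_t=\frac{\bar u_{t,k_t}}{\rho_{t,k_t}}\chi_tr_t(a_t)\in[0,2],\qquad Y_t=\frac{\epsilon\chi_t}{\rho_{t,k_t}}\in[0,1].$$
We have $u_{t,k}\le\bar u_{t,k}/(1-H\epsilon)$, $\bar u_{t,k}\le2\rho_{t,k}$ and $H\epsilon\le1/4$. These give $u_{t,k}g_{t,k}\le3$ and
$$\langle u_t,g_t\rangle\le B_t+6H\epsilon,\qquad\eta\langle u_t,g_t^2\rangle\le\tfrac32(Y_t+H\epsilon).$$

Just before $\chi_t$ is drawn, $B_t$ has mean $r_t(a_t)$. Just before $k_t$ is drawn, $Y_t$ has mean $H\epsilon$. Apply Lemma 9 to $B_t/2$ with $\lambda=\epsilon$, and to $Y_t$ with $\lambda=1$:
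$$\sum_tB_t\le\sum_tr_t(a_t)+\epsilon n+2\iota/\epsilon,\qquad\sum_tY_t\le2H\epsilon n+\iota.$$
Substituting in (16),
$$\sum_tg_{t,k(t)}\le\sum_tr_t(a_t)+11H\epsilon n+6M\iota/\epsilon.\tag{17}$$

**The left side of (16).** Fix a subinterval $I$, its option $k$, and a value $\rho$. Let $F$ be the set of active rounds in $I$ with $\rho_{t,k}=\rho$. Let $F'\subseteq F$ consist of those with $k_t=k$ and $\chi_t=1$.

Each round of $F$ enters $F'$ with conditional probability $\rho$. Lemma 9, with $\lambda=\epsilon/(2\rho)$ and $\lambda=1$ respectively, gives
$$\frac1\rho\sum_{F'}\phi_t\ge\sum_F\phi_t-\frac{\epsilon|F|}{2\rho}-\frac{2\iota}\epsilon,\qquad|F'|\le2\rho|F|+\iota.$$

If $k=\mathrm{ref}$, then $r_t(a_t)=\phi_t$ on $F'$. Otherwise $F'$ is exactly the set of steps of $\mathcal A_{I,\rho}$, and Base applies. In both cases,
$$\frac1\rho\sum_{F'}(\phi_t-r_t(a_t))\le\frac{\sqrt{C|F'|}}\rho\le\frac{\epsilon|F'|}{4\rho^2}+\frac C\epsilon\le\frac{\epsilon|F|}{2\rho}+\frac{C+\iota}\epsilon.$$
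The bonus in the definition of $g$ cancels both terms that contain $|F|$:
$$\sum_Fg_{t,k}=\frac1\rho\sum_{F'}r_t(a_t)+\frac{\epsilon|F|}\rho\ge\sum_F\phi_t-\frac{4C}\epsilon.$$
Sum over the at most $H$ values of $\rho$ and the $M$ subintervals. This gives $\sum_tg_{t,k(t)}\ge\sum_t\phi_t-4HMC/\epsilon$. Together with (17), it proves the lemma. ∎

### C.2 The probability of Conc

Lemma 9 is uniform in the last round, so we need a union bound only over first rounds.

For each epoch, tracker and first round, we used it at most $2H^2+2$ times in Appendix C.1 and twice in (4). For each epoch, we also used it at most $H$ times for the marked lengths and at most $T$ times in (9).

This makes at most $4H^4T$ applications. Since $H\le2T$, Conc fails with probability at most $128T^5e^{-\iota}\le\delta/(2T)$.

## Appendix D. Dynamic Regret and the Lower Bound

### D.1 Proof of Corollary 2

The bound in $P^*$ is Theorem 1 applied to $\pi^*_{1:T}$.

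For the bound in $V$, cut $[T]$ into blocks of length
$$h=\min\{T,\lceil(DT^2/V^2)^{1/3}\rceil\},$$
with $h=T$ if $V=0$. On each block, use the policy that is optimal in its first round.

This comparator has $\lceil T/h\rceil$ pieces or fewer, and its expected total reward is within $2hV$ of that of $\pi^*_{1:T}$. By Hoeffding's inequality, with probability at least $1-\delta$ the realized difference is at most $2hV+\sqrt{2T\ln(1/\delta)}$. Adding the bound of Theorem 1 for this comparator gives the claim.

To deduce (1), use $P^*\le S$, $V\le\Delta$ and $\Delta_{\mathcal X}\le\Delta\le2S$. The regret never exceeds $T$, and $\min\{T,\sqrt{D\Delta T}\}\le(D\Delta)^{1/3}T^{2/3}$. ∎

### D.2 Proof of Theorem 3

We use the standard bandit lower bound (Auer et al., 2002, Theorem 5.1 and its proof). Let $n\ge K$. Suppose one uniformly random arm has Bernoulli rewards of mean $\frac12+\frac14\sqrt{K/n}$, and all others have mean $\frac12$. Then every algorithm has expected regret $\Omega(\sqrt{Kn})$ against that arm over $n$ rounds.

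**Environment.** Let $\mathcal X=[M]\times[d]$, and draw $a^*(i,j)\in[K]$ independently and uniformly. There are $M$ phases of length $dn$. In phase $i$ the context is uniform on row $i$. At context $(i,j)$, the rewards follow the instance above with good arm $a^*(i,j)$. Then $\Delta_{\mathcal X}=2(M-1)$.

**Policies.** A policy is specified by a pair $(i_j,b_j)\in[M]\times[K]$ for each column $j$. At context $(i,j)$ it plays
$$\begin{cases}a^*(i,j)&\text{if }i<i_j,\\ b_j&\text{if }i=i_j,\\ 1&\text{if }i>i_j.\end{cases}$$
There are $(M(K-1)+1)^d$ distinct policies, whatever $a^*$ is. The class contains $a^*$, which is optimal in every round.

**Oracle.** Suppose the largest row in a query is $i$. On rows up to $i$, a pair with $i_j>i$ acts like the pair $(i,a^*(i,j))$. So some maximizer has $i_j\le i$ in every column. The oracle returns the first such maximizer, in a fixed order of specifications. The returned policy depends on $a^*$ only through the rows before $i$.

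**Regret.** Fix $(i,j)$. Condition on the context sequence and on all other entries of $a^*$. Until phase $i$ ends, the only information about $a^*(i,j)$ comes from the rewards observed at $(i,j)$.

The number of visits to this context is binomial with integer mean $n$, so it is at least $n$ with probability at least $1/2$. In that case the first $n$ visits incur expected regret $\Omega(\sqrt{Kn})$. Every other visit has nonnegative expected regret.

Summing over contexts gives $\Omega(Md\sqrt{Kn})=\Omega(\sqrt{KdMT})$ on average over $a^*$. The same bound therefore holds for some fixed $a^*$. ∎
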